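# Testing marginal homogeneity and steady states with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many units a panel must contain in order to test whether its cross-sectional distribution is constant over time, when the number $K$ of states may be large. Suppose that the units follow an unknown Markov chain and are observed for $T$ periods, and that we wish to detect a drift of size $\varepsilon$ in total variation within a horizon $H\ge T-1$. With $q=H/(T-1)$, the necessary and sufficient number of units is of order
$$\frac{q\sqrt K}{\varepsilon^2}+\min\Big\{\frac{qK^{3/4}}{\varepsilon},\ \frac{q^{4/3}K^{2/3}}{\varepsilon^{4/3}}\Big\}.$$
The same formula governs testing whether a chain that mixes within $H$ periods is in its steady state. For fixed $T$ and arbitrary time dependence, we also find the optimal sample size against all alternatives at a given Hellinger distance from the null. One randomization test attains all of these rates, with no logarithmic losses. It needs no nonsingularity condition, and its size is controlled uniformly over $n$, $K$, $T$ and all marginally homogeneous distributions. By contrast, the studentized permutation test can have size tending to one when $K$ grows.

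*Keywords and phrases:* marginal homogeneity, panel data, steady state, minimax testing, permutation tests.

*JEL classification:* C12, C14, C23.

## 1 Introduction

Consider a panel of $n$ i.i.d. units, each followed for $T$ periods, with observations $X_{i,t}$ in a set of $K$ states. Write $\mu_t$ for the distribution of $X_{i,t}$. The hypothesis of *marginal homogeneity* is
$$\mu_1=\mu_2=\dots=\mu_T. \tag{1.1}$$
Bugni, Bunting and Ren (2024), henceforth BBR, study tests of (1.1) under arbitrary time dependence. They show that a studentized permutation test is asymptotically exact when the relevant covariance matrix is nonsingular, and that studentization can be omitted when $T=2$. Their theory keeps the dimension fixed. Here the dimension and the distribution vary freely, and we ask how large $n$ must be. Two settings motivate the question.

**Example 1 (Steady states).** In a dynamic game, the state is a Markov chain with transition matrix $\Pi$, and (1.1) says that $\mu_1\Pi=\mu_1$. BBR's application has 400 markets and 467 observed states, which rules out their studentized tests. Their other tests do not reject in the last four years of data, suggesting that the industry may have reached a steady state. Such a conclusion requires power against chains whose marginals change little during the sample but substantially over a longer horizon.

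**Example 2 (Unrestricted dependence).** In applications such as difference-in-differences, no Markov structure is available. A natural measure of separation is then the Hellinger distance $\rho$ from the joint distribution of $(X_{i,1},\dots,X_{i,T})$ to the null. Even a test designed for a single alternative needs of order $\rho^{-2}$ units. The question is how many more are needed when the alternative is unknown.

Our main result, Theorem 4.2, solves the problem in Example 1 in all four parameters $K$, $T$, $H$ and $\varepsilon$. The required sample size can be far smaller than $K$, although $\Pi$ has about $K^2$ unknown entries. For fixed $K$ it is linear in $H/T$, although the change in the marginals during the sample may be only of order $\varepsilon T/H$. The upper bound assumes neither reversibility nor ergodicity. Theorem 4.3 solves the problem in Example 2 for fixed $T$, where the answer is $\min\{K^{3/4}\rho^{-2},K^{2/3}\rho^{-8/3}\}$. Both rates are attained by the same test, which is calibrated by time permutations when $T=2$.

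The closest literature concerns two independent samples. Building on Batu et al. (2013) and Valiant (2011), Chan et al. (2014) show that detecting a total variation distance $\varepsilon$ takes of order $\sqrt K/\varepsilon^2+K^{2/3}/\varepsilon^{4/3}$ observations. Kim et al. (2022) show that permutation tests attain the optimal rate. These results apply to a two-period panel after splitting the units, and in Example 1 they give the bound $H^2\sqrt K/\varepsilon^2+(H/\varepsilon)^{4/3}K^{2/3}$. Theorem 4.2 improves on it by a factor of up to $H$.

Diakonikolas and Kane (2016) and Daskalakis, Kamath and Wright (2018) obtain the rate in Theorem 4.3 for independent samples, with $\rho$ the Hellinger distance between the two *marginals*. In a panel, that distance can be as small as the square of the distance to the null, so our upper bound covers a much larger class of alternatives.

For fixed $K$, studentized tests of (1.1) go back to Stuart (1955) and Bhapkar (1966). Recent work considers kernel tests (arXiv:2612.46642) and samples whose pairing has been lost (Hang et al., 2026). The latter obtain a minimax rate in a kernel distance between the marginals. Work on testing Markov chains has addressed identity to a known chain from one long path (Daskalakis, Dikkala and Gravin, 2018; Wolfer and Kontorovich, 2020), and mixing when the researcher chooses the starting states (Batu et al., 2013; Bhattacharya and Valiant, 2015). We are not aware of earlier sharp rates for either example.

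Our construction borrows from several sources. The statistic combines the $U$-statistic of Chen and Qin (2010) with a regularized covariance matrix estimated on a separate subsample, as in Hagrass et al. (2024). It is a matrix version of the flattening device of Diakonikolas and Kane (2016). Wang and Xu (2022) calibrate related statistics by sign changes. Lemma A.2 adapts an exchangeability argument of Mourtada and Rosasco (2022). The use of decoy states in lower bounds comes from the two-sample papers above.

Section 2 sets up the problem and defines the statistic. Section 3 establishes size control, Section 4 gives the optimal rates, and Section 5 concludes. All proofs are in the appendix.

## 2 The hypothesis testing problem

We maintain one assumption throughout.

**Assumption 1.** The vectors $X_i=(X_{i,1},\dots,X_{i,T})$, $i=1,\dots,n$, are i.i.d. with distribution $P$ on $\{1,\dots,K\}^T$, where $K,T\ge2$.

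Let $\mathcal P_0$ be the set of all $P$ that satisfy (1.1). We write $|\cdot|$ for the Euclidean norm, $\|\mu-\nu\|=\max_A|\mu(A)-\nu(A)|$ for total variation distance, and $e_x$ for the $x$th coordinate vector.

We consider three classes of alternatives. In the first two, $P$ is the law of a time-homogeneous Markov chain with initial distribution $\mu$ and transition matrix $\Pi$, and $H\ge T-1$ is an integer.

- **Drift.** $\mathcal M(H,\varepsilon)$ contains the chains with $\max_{t\le H}\|\mu\Pi^t-\mu\|\ge\varepsilon$.
- **Distance from the steady state.** $\mathcal S(H,\varepsilon)$ contains the chains that mix within $H$ periods, in the sense that
$$\max_{x,y}\|\Pi^H(x,\cdot)-\Pi^H(y,\cdot)\|\le 3/4, \tag{2.1}$$
and whose stationary distribution $\pi$ satisfies $\|\mu-\pi\|\ge\varepsilon$.
- **Distance from the null.** $\mathcal H(\rho)$ contains all $P$ such that $h(P,Q)\ge\rho$ for every $Q\in\mathcal P_0$, where $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$.

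Condition (2.1) gives $\|\mu\Pi^H-\pi\|\le\frac34\|\mu-\pi\|$. Therefore
$$\mathcal S(H,4\varepsilon)\subseteq\mathcal M(H,\varepsilon). \tag{2.2}$$

### 2.1 Existing test statistics

The first result explains why a new statistic is needed. It concerns BBR's two permutation tests on the full grid $\{1,\dots,K-1\}$, at a fixed level $\alpha\in(0,1)$.

**Theorem 2.1.** Let $T=2$ and $n\to\infty$.

(a) Suppose that $K_n\to\infty$, $4K_n\le\ell_n\le n$ and $\ell_n=o(K_n^{3/2})$. There are null distributions, satisfying BBR's nonsingularity assumption and with $\ell_n$ expected changes of state in the sample, under which the studentized test rejects with probability tending to one.

(b) Suppose that $K=3$ and $n=o(H_n^2)$. There are distributions in $\mathcal M(H_n,1/4)$ under which the non-studentized test rejects with probability tending to $\alpha$.

Taking $\ell_n=4K_n$ in (a) shows that size control can fail however slowly $K_n$ grows. Once $K_n\gg n^{2/3}$, it can fail even when every unit changes state. In (b), of order $H_n$ units would have sufficed, by Theorem 4.2. Neither statement conflicts with BBR's results for a fixed distribution.

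### 2.2 A regularized test statistic

For each unit, define $T$ contrast vectors:
$$D_{i,1}=\frac1{\sqrt T}\Big(e_{X_{i,t}}-\frac1T\sum_{s=1}^Te_{X_{i,s}}\Big)_{t=1}^T\in\mathbb R^{TK},\qquad D_{i,b}=\frac{e_{X_{i,1}}-e_{X_{i,b}}}{\sqrt2}\in\mathbb R^K\quad(2\le b\le T).$$
The first compares all periods jointly, and each of the others compares one pair of periods. Every contrast has norm at most one and has mean zero under the null.

Fix $\lambda\ge2$ and suppose that $n\ge4$. We use the first $n_0=\lceil n/\lambda\rceil$ units to form the weighting matrices
$$M_b=\Big(I+\sum_{i\le n_0}D_{i,b}D_{i,b}'\Big)^{-1}.$$
The remaining $m=n-n_0\ge\max\{2,n/3\}$ units give the statistic
$$U_n=\sum_{i,j>n_0,\ i\ne j}W_{ij},\qquad W_{ij}=\frac1T\sum_{b=1}^TD_{i,b}'M_bD_{j,b}. \tag{2.3}$$
Unobserved states contribute nothing to (2.3), so $K$ need not be known.

## 3 Critical values and validity of inference

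Let $\xi_i$ be independent uniform signs, and let $c_n(1-\alpha)$ be the conditional $(1-\alpha)$-quantile, given the data, of
$$U_n^\xi=\sum_{i,j>n_0,\ i\ne j}\xi_i\xi_jW_{ij}.$$
When $T=2$, changing the sign of unit $i$ is the same as permuting its two periods. The test is
$$\phi_n(\alpha,\lambda)=1\{U_n>c_n(1-\alpha)+\sqrt\lambda\}. \tag{3.1}$$
For $n<4$ we set it to zero.

**Theorem 3.1.** Let $\alpha\in(0,1/2]$.

(a) There is an absolute constant $C$ such that, for all $n$, $K$, $T$ and $\lambda\ge2$,
$$\sup_{P\in\mathcal P_0}E_P[\phi_n(\alpha,\lambda)]\le\alpha+C\lambda^{-1/37}.$$

(b) If $T=2$ and $P$ is time-exchangeable, then $E_P[\phi_n(\alpha,\lambda)]\le\alpha$.

(c) Fix $P\in\mathcal P_0$ with $P(X_{i,1}=\dots=X_{i,T})<1$. If $\lambda_n\to\infty$ and $n/\lambda_n\to\infty$, then $E_P[\phi_n(\alpha,\lambda_n)]\to\alpha$.

We have not optimized the exponent in (a). What matters below is that the bound involves only $\lambda$. Choose $\lambda_\alpha$ so that $C\lambda_\alpha^{-1/37}\le\alpha/2$, and put
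$$\phi_n^*=\phi_n(\alpha/2,\lambda_\alpha).$$
This test has level $\alpha$ in every finite sample, over the entire null hypothesis.

**Remark 3.1.** Theorem 3.1(a) and Theorem 4.1 use only that the contrasts are bounded by one and centered under the null. For real-valued data, one may replace $e_x$ by $(\sqrt{p_k}\,1\{x\le u_k\})_k$, for any fixed finite grid $(u_k)$ and probability weights $(p_k)$. The constants do not depend on how fine the grid is.

## 4 Power analysis

Throughout this section, $\alpha,\beta\in(0,1/4]$.

### 4.1 A general power bound

Let $d_b=E[D_{i,b}]$ and $\Omega_b=E[D_{i,b}D_{i,b}']$. The signal strength and the effective rank of contrast $b$ are
$$\Delta_b=n^2d_b'(I+n\Omega_b)^{-1}d_b=\sup_{v\neq0}\frac{n^2(v'd_b)^2}{|v|^2+nE[(v'D_{i,b})^2]},\qquad r_b=\operatorname{tr}\big[n\Omega_b(I+n\Omega_b)^{-1}\big]. \tag{4.1}$$
Write $\bar\Delta=T^{-1}\sum_b\Delta_b$.

**Theorem 4.1.** There is a constant $C$, depending only on $(\alpha,\beta)$, such that $E_P[\phi_n^*]\ge1-\beta$ whenever
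$$\bar\Delta\ge C\Big(1+\frac1T\sum_{b=1}^T\sqrt{r_b}\Big).$$
In particular, it suffices that $\bar\Delta\ge3C\sqrt{\min\{K,n\}}$.

The theorem does not require $\Omega_b$ to be estimated consistently, and it allows $K\gg n$.

### 4.2 Steady states

Put $q=H/(T-1)\ge1$ and
$$N(K,q,\varepsilon)=\frac{q\sqrt K}{\varepsilon^2}+\min\Big\{\frac{qK^{3/4}}{\varepsilon},\ \frac{q^{4/3}K^{2/3}}{\varepsilon^{4/3}}\Big\}.$$

**Theorem 4.2.** There are a constant $C$ depending only on $(\alpha,\beta)$ and an absolute constant $c>0$ such that the following hold for all $K,T\ge2$ and $H\ge T-1$.

(a) If $0<\varepsilon\le1$ and $n\ge CN(K,q,\varepsilon)$, then $\phi_n^*$ has power at least $1-\beta$ throughout $\mathcal M(H,\varepsilon)\cup\mathcal S(H,\varepsilon)$.

(b) If $0<\varepsilon\le1/160$ and $n\le cN(K,q,\varepsilon)$, then no level-$\alpha$ test has power at least $1-\beta$ throughout $\mathcal M(H,\varepsilon)\cap\mathcal S(H,\varepsilon)$. This remains true if size must be controlled only under stationary reversible chains that satisfy (2.1).

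The optimal sample size thus has three regimes.

| Range | Order of the optimal $n$ |
|---|---|
| $\varepsilon\le K^{-1/4}$ | $q\sqrt K/\varepsilon^2$ |
| $K^{-1/4}\le\varepsilon\le qK^{-1/4}$ | $qK^{3/4}/\varepsilon$ |
| $\varepsilon\ge qK^{-1/4}$ | $(q/\varepsilon)^{4/3}K^{2/3}$ |

When the panel covers the whole horizon, $q=1$ and we recover the two-sample rate. The middle regime appears only when the horizon extends beyond the sample. In the first two regimes, the required number $n(T-1)$ of observed transitions does not depend on $T$, so periods and units are perfect substitutes. In the third, periods are more valuable than units.

The linear dependence on $q$ comes from Lemma A.3. If the marginal drifts by $\varepsilon$ over $k$ steps, then some function of the state has a one-step increment whose squared mean, divided by its second moment, is at least of order $\varepsilon^2/k$. This function depends on the unknown transition matrix, but Theorem 4.1 exploits it without our having to identify it.

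**Remark 4.1.** The Markov property is used only for power. The test $\phi_n^*$ keeps its level when that property fails, and it does not use $H$ or $\varepsilon$.

### 4.3 Arbitrary time dependence

**Theorem 4.3.** Fix $T\ge2$, and let $N(K,\rho)=\min\{K^{3/4}\rho^{-2},K^{2/3}\rho^{-8/3}\}$. There are positive constants $c,C,\rho_0$, depending only on $(\alpha,\beta,T)$, such that the following hold for all $K\ge2$ and $0<\rho\le\rho_0$.

(a) If $n\ge CN(K,\rho)$, then $\phi_n^*$ has power at least $1-\beta$ throughout $\mathcal H(\rho)$.

(b) If $n\le cN(K,\rho)$, then no level-$\alpha$ test has this property.

Not knowing the alternative therefore costs a factor of order $\min\{K^{3/4},(K/\rho)^{2/3}\}$ in sample size. This is the same factor as for independent samples, although the dependence here is arbitrary.

## 5 Conclusions

We have found the order of the sample size needed to test marginal homogeneity with many states, both for Markov panels of any length and for arbitrarily dependent panels of fixed length. A regularized statistic calibrated by sign changes attains these rates while controlling size over the whole null hypothesis.

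The results concern rates. The constants from our proofs are too large to guide the choice of $\lambda$ in practice, and we report no simulations. We also leave open the optimal dependence on $T$ in Theorem 4.3.

## Appendix A: Proofs

Unless stated otherwise, $C$ denotes an absolute constant that may change between appearances. Lemmas A.1–A.3 are stated and proved at the end.

Let $\mathcal T$ denote the first $n_0$ units. For $i>n_0$, define the stacked vector $Y_i=T^{-1/2}(M_b^{1/2}D_{i,b})_{b=1}^T$. Given $\mathcal T$, these vectors are i.i.d., with $|Y_i|\le1$ and $W_{ij}=Y_i'Y_j$. Put
$$\Gamma=mE[Y_iY_i'\mid\mathcal T],\qquad\sigma^2=\operatorname{tr}(\Gamma^2)=m^2E[W_{ij}^2\mid\mathcal T]\quad(i\ne j).$$
The largest eigenvalue of $\Gamma$ is at most $\sigma$.

### Proof of Theorem 2.1

*Part (a).* Drop the subscript $n$, and let $\gamma=(\ell/K^{3/2})^{1/4}\to0$. For $k<K$, give probability $a+\gamma/n$ to $(k,k+1)$ and probability $a$ to $(k+1,k)$. Give probability $\gamma/n$ to $(K,1)$. Choose $a>0$ so that these probabilities sum to $\ell/n$, and spread the rest evenly over the diagonal.

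This table is a symmetric table plus a cycle, so its marginals agree. The vector $(1\{X_{i,1}\le k\}-1\{X_{i,2}\le k\})_{k<K}$ equals $\pm e_k$ for a move between $k$ and $k+1$. Its covariance matrix is therefore positive definite. Every state has positive probability, so BBR's nonsingularity assumption holds.

Let $N_k$ count the moves between $k$ and $k+1$, and let $B_k$ be the number of upward moves minus the number of downward moves among them. Put $N=\sum_kN_k$ and $R=\#\{k:N_k>0\}$. With probability tending to one, $(K,1)$ is not observed and $N-R\ge\ell/2$. Condition on such a realization of the unordered pairs $\{X_{i,1},X_{i,2}\}$.

The directions of the moves are then independent signs with mean $\vartheta=\gamma(K-1)/(\ell-\gamma)\to0$. Hence $Q=\sum_{k:N_k>0}B_k^2/N_k$ satisfies
$$E[Q]=R+\vartheta^2(N-R),\qquad\operatorname{Var}(Q)\le2R+4\vartheta^2(N-R).$$
For the permuted data, the same formulas hold with $\vartheta=0$. The permuted value of $Q$ is thus at most $R+\sqrt{2R/\alpha}$ with probability at least $1-\alpha$.

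For the observed data, $\vartheta^2(N-R)\ge\gamma^2(K-1)^2/(2\ell)\gg\sqrt K$, while $E[Q]\le n/4+o(n)$. By Chebyshev's inequality, $R+\sqrt{2R/\alpha}<Q<n$ with probability tending to one. Whenever $Q<n$, the Sherman–Morrison formula shows that BBR's studentized statistic equals $Q/(1-Q/n)$, which is increasing in $Q$. The claim follows.

*Part (b).* Let $\mu=(1/4,1/4,1/2)$. From states 1 and 2, move to a uniform element of $\{1,2\}$. From state 3, move to state 1 with probability $1/H$ and otherwise stay. State 3 loses mass at least $(1-e^{-1})/2>1/4$ in $H$ steps.

The number of observed moves from 3 to 1 is $O_p(n/H)=o_p(\sqrt n)$. These moves therefore contribute $o_p(1)$ to the normalized contrasts, uniformly over permutations. The moves between 1 and 2 number $n/4+o_p(n)$, and their directions are independent uniform signs, both before and after permutation. The weight of the first grid point tends to $1/4$. Thus the statistic and its permutation distribution both converge to the continuous law $\chi_1^2/16$, and the rejection probability tends to $\alpha$. ∎

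### Proof of Theorem 3.1

*Part (a).* Condition on $\mathcal T$ and apply Lemma A.1 with $A=\sqrt\lambda$. If $\sigma\le\lambda^{18/37}$, part (i) of the lemma bounds the rejection probability by $8\lambda^{-1/37}$. Otherwise, part (ii) bounds it by $\alpha+C\lambda^{-1/37}$.

*Part (b).* Given $\mathcal T$, the law of $(Y_i)_{i>n_0}$ is invariant under sign changes. The usual randomization argument gives $P(U_n>c_n(1-\alpha))\le\alpha$.

*Part (c).* Some $\Omega_b$ has a unit eigenvector $v$ with eigenvalue $\omega>0$. By Cauchy–Schwarz and the law of large numbers,
$$\sigma\ge\frac mT\,\omega\,v'M_bv\ge\frac{m\omega}{T\,v'M_b^{-1}v}=\frac{\lambda_n}{T}(1+o_p(1)).$$
Hence $\sigma/\sqrt{\lambda_n}\to\infty$ in probability. Lemma A.1(ii) and bounded convergence complete the proof. ∎

### Proof of Theorem 4.1

Write $\lambda=\lambda_\alpha$. Since $d_bd_b'\preceq\Omega_b$, we have $\bar\Delta\le n$. The hypothesis with $C\ge4$ therefore ensures that $n\ge4$. Put $\nu=E[Y_i\mid\mathcal T]$ and $s=m^2|\nu|^2=m^2T^{-1}\sum_bd_b'M_bd_b$.

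*Step 1: The signal.* Let $v_b=(I+n\Omega_b)^{-1}d_b$ and $a=\sum_bv_b'd_b=T\bar\Delta/n^2$. By Cauchy–Schwarz,
$$a^2\le\Big(\sum_bd_b'M_bd_b\Big)\Big(\sum_bv_b'M_b^{-1}v_b\Big).$$
The last factor has expectation $\sum_bv_b'(I+n_0\Omega_b)v_b\le a$. By Markov's inequality and $m\ge n/3$, with probability at least $1-\beta/4$,
$$s\ge\beta\bar\Delta/36. \tag{A.1}$$

*Step 2: The noise.* Minkowski's inequality, Lemma A.2 and $m/n_0\le\lambda$ give $(E[\sigma^2])^{1/2}\le4\lambda T^{-1}\sum_b\sqrt{r_b}$. Thus, with probability at least $1-\beta/4$,
$$\sigma\le\frac{8\lambda}{\sqrt\beta}\cdot\frac1T\sum_b\sqrt{r_b}. \tag{A.2}$$

*Step 3: Rejection.* Given $\mathcal T$, the mean of $U_n$ is $m(m-1)|\nu|^2\ge s/2$. By the variance formula for $U$-statistics, its variance is at most $4m^2\nu'\Gamma\nu+2\sigma^2\le4\sigma s+2\sigma^2$.

The variance of $U_n^\xi$ given the data is $\hat\sigma^2=2\sum_{i\ne j}W_{ij}^2$, and $E[\hat\sigma^2\mid\mathcal T]\le2\sigma^2$. Chebyshev's inequality gives $c_n(1-\alpha/2)\le\hat\sigma\sqrt{2/\alpha}$. So, with conditional probability at least $1-\beta/2$,
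$$U_n\ge\frac s2-\sqrt{\frac{16\sigma s+8\sigma^2}{\beta}},\qquad c_n(1-\alpha/2)\le\frac{4\sigma}{\sqrt{\alpha\beta}}.$$
On this event the test rejects if $s\ge C'(\sigma+\sqrt\lambda)$, for a suitable $C'=C'(\alpha,\beta)$. Together with (A.1) and (A.2), this proves the first claim.

For the second claim, $r_b$ is at most the dimension of $D_{i,b}$ and at most $n\operatorname{tr}\Omega_b\le n$. Hence $T^{-1}\sum_b\sqrt{r_b}\le2\sqrt{\min\{K,n\}}$. ∎

### Proof of Theorem 4.2

Write $\tau=T-1$.

*Part (a).* By (2.2), it suffices to treat $\mathcal M(H,\varepsilon)$. Let $\delta(t)=\|\mu\Pi^t-\mu\|$, and choose $t\le H$ with $\delta(t)\ge\varepsilon$. Transition matrices contract total variation, so
$$|\delta(s+u)-\delta(u)|\le\delta(s)\qquad(s,u\ge0). \tag{A.3}$$
Call a lag $s\in\{1,\dots,\tau\}$ *useful* if $\delta(ks)\ge\varepsilon/4$ for some integer $1\le k\le2q$. We claim that at least $T/3$ lags are useful.

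*Case 1: $\delta(u)<\varepsilon/2$ for all $u\le\tau$.* For $\tau/2\le s\le\tau$, write $t=ks+u$ with $0\le u<s$. Then (A.3) gives $\delta(ks)\ge\varepsilon/2$, and $1\le k\le2q$. There are at least $T/2$ such lags.

*Case 2: $\delta(u)\ge\varepsilon/2$ for some $u\le\tau$.* By (A.3), $\delta(s)+\delta(|s-u|)\ge\delta(u)$ for every $s$. The map $s\mapsto|s-u|$ on $\{0,\dots,\tau\}$ is at most two-to-one, and it sends $\{\delta<\varepsilon/4\}$ into $\{\delta\ge\varepsilon/4\}$. The latter set therefore has at least $T/3$ elements. It excludes zero, which proves the claim.

For a useful lag $s$, apply Lemma A.3 to $R=\Pi^s$ with $\varepsilon/4$ in place of $\varepsilon$. Take $v=\sqrt2f$ in (4.1), and write $a=E[g]\ge\varepsilon/8$. Then
$$\Delta_{s+1}\ge\frac{n^2a^2}{2Kk^2+16nka/\varepsilon}\ge\frac{n^2\varepsilon^2}{128(Kk^2+nk)},$$
because the middle expression increases in $a$. Averaging over the lags yields
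$$\bar\Delta\ge\frac1C\min\Big\{\frac{n^2\varepsilon^2}{Kq^2},\ \frac{n\varepsilon^2}q\Big\}.$$

Now suppose that $n\ge LN(K,q,\varepsilon)$ with $L\ge1$. The second entry of this minimum is at least $L\sqrt K$. The first is at least $L\sqrt K$ if $n\ge LqK^{3/4}/\varepsilon$, and at least $L\sqrt n$ if $n\ge L(q/\varepsilon)^{4/3}K^{2/3}$. One of these two conditions holds, so Theorem 4.1 applies when $L$ is large enough.

*Part (b).* Put $J=K-1$ and $\theta=80\varepsilon\le1/2$. Call the case $\theta^4J<1$ *dense* and the case $\theta^4J\ge1$ *sparse*. It suffices to prove the claim, for a small absolute constant $c_0\le10^{-3}$, under the condition
$$n\le c_0\times\begin{cases}q\sqrt J/\theta^2&\text{(dense)},\\ \min\{qJ^{3/4}/\theta,\ (q/\theta)^{4/3}J^{2/3}\}&\text{(sparse)}.\end{cases} \tag{A.4}$$
Indeed, in each case the displayed expression has the order of $N(K,q,\varepsilon)$. In the sparse case, (A.4) implies $n\le c_0qJ$.

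*Step 1: Two priors.* Relabel the states as a hub $0$ and spokes $1,\dots,J$. Spoke $x$ has a weight $w_x$, an exit probability $\kappa_x$ and an arrival rate $a_x$. Put $a=\sum_xa_x$ and $w_0=w_0(a)=a/(1-e^{-a})$. Define a chain by $\mu(x)\propto w_x$ for $0\le x\le J$ and
$$\Pi(0,x)=a_x/w_0,\qquad\Pi(0,0)=e^{-a},\qquad\Pi(x,0)=\kappa_x,\qquad\Pi(x,x)=1-\kappa_x.$$

Draw the parameters independently across spokes. With probability $p$, a spoke is a *decoy*, with parameters
$$w_*=\max\{1/J,1/n\},\qquad\kappa_*=\frac1{2n\tau w_*},\qquad a_*=w_*\kappa_*=\frac1{2n\tau}.$$
Otherwise it is *ordinary*, with parameters
$$w_x=\frac1J,\qquad\kappa_x=\frac1{2H},\qquad a_x=\frac{1+\theta\zeta_x}{2HJ}.$$
Under the null prior, $\zeta_x=0$. Under the alternative prior, $\zeta_x$ is a uniform sign. We take $p=0$ in the dense case and $p=10^{-3}/(Jw_*)$ in the sparse case. In the sparse case, $n\le qJ$ gives
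$$\frac1{2H}\le\kappa_*\le\frac1{2\tau},\qquad a_*\ge\frac1{2HJ}. \tag{A.5}$$

*Step 2: Separation.* The chain is reversible with respect to the distribution $\pi$ with weights $w_0$ and $a_x/\kappa_x$. Under the null prior, $\pi=\mu$.

By Markov's inequality, the decoys have total weight at most $1/2$ with probability at least $0.998$. On this event, the ordinary spokes have total weight at least $1/2$. Also $a\le1$ and $1\le w_0\le1.6$, so the sum $w$ of all weights is at most $3.1$. Every state moves to the hub with probability at least $1/(3H)$. The left side of (2.1) is therefore at most $e^{-1/3}<3/4$.

Under the alternative prior, $\pi/\mu$ equals some $z\ge2/3$ at the hub and $z(1\pm\theta)$ at each ordinary spoke. Thus, on the same event,
$$2\|\mu-\pi\|\ge\frac1{2w}\Big(|z-1|+\min_\pm|z(1\pm\theta)-1|\Big)\ge\frac{\theta z}{2w}\ge\frac\theta{10}.$$
The chain then belongs to $\mathcal S(H,4\varepsilon)\subseteq\mathcal M(H,\varepsilon)\cap\mathcal S(H,\varepsilon)$.

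*Step 3: Reduction to independent spokes.* Consider an auxiliary experiment. Each state $x$, including the hub, has a Poisson$(8nw_x)$ number of *residents*. Each spoke also issues a Poisson$(n\tau a_x)$ number of *offers*. Every resident and offer of spoke $x$ carries a geometric duration on $\{1,2,\dots\}$ with parameter $\kappa_x$, recorded as $\infty$ if it exceeds $\tau$. All these variables are independent given the parameters.

The panel can be simulated from these data without knowing the parameters:

1. Select $n$ residents at random as the units.
2. Assign each offer independently to one of the $n\tau$ unit-transition slots, uniformly at random.
3. Keep a unit in a spoke for its recorded duration, and then move it to the hub.
4. If a unit is at the hub and its current slot contains offers, choose one uniformly. Move the unit to that spoke, with that offer's duration.

The slots contain independent Poisson$(a_x)$ numbers of offers from each spoke. A unit at the hub thus moves to $x$ with probability $(1-e^{-a})a_x/a=\Pi(0,x)$. The simulation is therefore exact when there are at least $n$ residents. Since $w_0\ge1$, this fails with probability at most $(8e^{-7})^n<0.01$.

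Next, replace the mean $8nw_0(a)$ of the hub count by $8nw_0(E[a])$, which is the same constant under both priors. Poisson laws with means $u$ and $u'$ are within $|\sqrt u-\sqrt{u'}|$ in total variation. The function $w_0(\cdot)$ is at least one and is 1-Lipschitz. The replacement therefore costs at most $\sqrt{2n\operatorname{Var}(a)}$ in total variation. By (A.4) and (A.5),
$$n\operatorname{Var}(a)\le nJpa_*^2+\frac{n\theta^2}{4H^2J}\le\frac{10^{-3}+c_0}4,$$
so the cost is below $0.04$. After the replacement, the hub count is uninformative, and the data of the $J$ spokes are i.i.d. under each prior.

*Step 4: The information in one spoke.* The data of a spoke are counts indexed by type (resident or offer) and duration. Write $P_\nu$ for the law of independent Poisson counts with mean vector $\nu$. Direct summation gives
$$\sum\frac{P_\nu P_{\nu'}}{P_{\nu''}}=\exp\Big(\sum\frac{(\nu-\nu'')(\nu'-\nu'')}{\nu''}\Big). \tag{A.6}$$
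An ordinary spoke has mean vector $\nu_0+\theta\zeta_x\eta$, where $\eta$ is the offer part of $\nu_0$ and has total mass $s=n/(2qJ)$. Let $\chi^2$ be the chi-square divergence of the law of one spoke under the alternative prior from its law under the null prior.

In the dense case, (A.6) and (A.4) give $\chi^2=\cosh(\theta^2s)-1\le c_0^2/J$.

In the sparse case, let $\nu_*$ be the mean vector of a decoy, and note that $s\le1/2$. By (A.5), the probability of any recorded duration at an ordinary spoke is at most $(1-\kappa_*)^{-\tau}\le2$ times its probability at a decoy. Hence $|\nu_0-\nu_*|\le\nu_*$ and $\eta\le4s\nu_*$.

We also have $\sum|\nu_0-\nu_*|\le9$. The offers contribute at most $1/2$ to this sum. If $w_*=1/n$, the residents contribute at most $8nw_*=8$. If $w_*=1/J$, both duration laws put mass at least $1-\tau\kappa_*$ on $\infty$, so the residents contribute at most $16nw_*\tau\kappa_*=8$. Consequently,
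$$A_0=\sum\frac{(\nu_0-\nu_*)^2}{\nu_*},\qquad A_1=\theta\sum\frac{\eta(\nu_0-\nu_*)}{\nu_*},\qquad A_2=\theta^2\sum\frac{\eta^2}{\nu_*}$$
satisfy $A_0\le9$, $|A_1|\le\theta s$ and $0\le A_2\le4\theta^2s^2$.

Let $\bar P=(P_{\nu_0+\theta\eta}+P_{\nu_0-\theta\eta})/2$. The null law of a spoke is at least $pP_{\nu_*}$, so (A.6) yields
$$\begin{aligned}p\chi^2&\le\sum\frac{(\bar P-P_{\nu_0})^2}{P_{\nu_*}}\\&=e^{A_0}\big[(\cosh A_1-1)^2+(\cosh A_2-1)\cosh^2A_1+\sinh A_2\sinh^2A_1\big]\le C\theta^4s^4.\end{aligned}$$
By the definition of $p$ and (A.4),
$$J\chi^2\le C\max\Big\{\frac{n^4\theta^4}{q^4J^3},\ \frac{n^3\theta^4}{q^4J^2}\Big\}\le Cc_0^3.$$

*Step 5: Conclusion.* In both cases, the total variation distance between the two laws of all the spokes is at most $\frac12(e^{J\chi^2}-1)^{1/2}$. This is below $0.1$ for small $c_0$. By Step 3, the two mixture laws of the panel are then within $0.1+2(0.01+0.04)=0.2$ of each other. By Step 2, a test with level $1/4$ and power $3/4$ would separate them by more than $0.49$, which is impossible. ∎

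### Proof of Theorem 4.3

We use the identity
$$\inf_{u\ge0}\big\{(\sqrt p-\sqrt u)^2+gu\big\}=\frac{pg}{1+g}\qquad(p\ge0,\ g>-1). \tag{A.7}$$

*Part (a).* Let $P\in\mathcal H(\rho)$, and regard $D_{i,1}$ as a function $D(x)$ of the path $x$. Consider minimizing the convex function $\sum_x(\sqrt{P(x)}-\sqrt{u(x)})^2$ over $u\ge0$, subject to $\sum_xu(x)D(x)=0$. Every feasible $u$ has the form $t^2Q$ with $t\ge0$ and $Q\in\mathcal P_0$. With $A=\sum_x\sqrt{P(x)Q(x)}$, its objective value is $1+t^2-2tA\ge1-A^2\ge\rho^2$.

The uniform distribution is a strictly positive feasible point, so a Lagrange multiplier $v$ exists (Rockafellar, 1970, Theorem 28.2). That is, for $g=v'D$,
$$\inf_{u\ge0}\sum_x\Big[\big(\sqrt{P(x)}-\sqrt{u(x)}\big)^2+g(x)u(x)\Big]\ge\rho^2.$$
This forces $g\ge-1$ everywhere and $g>-1$ on the support of $P$. By (A.7), $E_P[g/(1+g)]\ge\rho^2$.

We can write $g(x)=\sum_tf_t(x_t)$ with $\sum_tf_t\equiv0$. The values of $g$ at the $T$ cyclic shifts of a path then sum to zero, so $g\le T-1$. Hence $g/(1+g)\le g-g^2/T$. With $a=E_P[g]$, we obtain $a\ge\rho^2$ and $E_P[g^2]\le Ta$.

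Subtracting $f_t(1)$ from each $f_t$ changes neither $g$ nor $\sum_tf_t$. After this subtraction, $\sum_t\max|f_t|\le\max g-\min g\le T$. Thus $\tilde v=\sqrt T(f_t)_{t=1}^T$ satisfies $\tilde v'D=g$ and $|\tilde v|^2\le KT^3$. By (4.1),
$$\bar\Delta\ge\frac1T\cdot\frac{n^2a^2}{KT^3+nTa}\ge\frac1{2T^4}\min\Big\{\frac{n^2\rho^4}K,\ n\rho^2\Big\}.$$
If $n\ge LN(K,\rho)$ with $L\ge1$, the last minimum is at least $L\sqrt{\min\{K,n\}}$. Now apply Theorem 4.1.

*Part (b).* Put $\varepsilon_0=1/160$ and let $P\in\mathcal M(H,\varepsilon_0)$. Lemma A.3 with $R=\Pi$ gives $g=f(X_{i,1})-f(X_{i,2})$ such that $|g|\le H$, $a=E_P[g]\ge\varepsilon_0/2$ and $E_P[g^2]\le4Ha/\varepsilon_0$.

Let $t=\varepsilon_0/(16H)$. Every $Q\in\mathcal P_0$ has $E_Q[g]=0$, so (A.7) implies
$$2h^2(P,Q)\ge E_P\Big[\frac{tg}{1+tg}\Big]\ge ta-2t^2E_P[g^2]\ge\frac{ta}2\ge\frac{\varepsilon_0^2}{64H}.$$
Therefore $\mathcal M(H,\varepsilon_0)\subseteq\mathcal H(\rho)$ for $H=\lfloor\varepsilon_0^2/(128\rho^2)\rfloor$. This $H$ is at least $T-1$ when $\rho_0$ is small enough. Theorem 4.2(b), with $q$ of order $\rho^{-2}$, gives the result. ∎

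### Auxiliary results

**Lemma A.1.** Let $Y_1,\dots,Y_m$, $m\ge2$, be i.i.d. centered vectors with $|Y_i|\le1$. Put $U=\sum_{i\ne j}Y_i'Y_j$, $\Gamma=mE[Y_1Y_1']$ and $\sigma^2=\operatorname{tr}(\Gamma^2)$. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $U^\xi=\sum_{i\ne j}\xi_i\xi_jY_i'Y_j$, where $\alpha\le1/2$. For every $A>0$:

(i) $P(U>\hat c+A)\le8\sigma^2/A^2$.

(ii) If $\sigma\ge1$, then $\alpha-C\sigma^{-1/18}-C\sqrt{A/\sigma}\le P(U>\hat c+A)\le\alpha+C\sigma^{-1/18}$.

*Proof.* Let $\hat\sigma^2$ be the conditional variance of $U^\xi$. A median lies within one standard deviation of the mean, so $\hat c\ge-\hat\sigma$. Since $E[U^2]=E[\hat\sigma^2]\le2\sigma^2$, Markov's inequality applied to $(U+\hat\sigma)^2$ gives (i).

For (ii), we combine Lindeberg replacement, as in Mossel et al. (2010), with the two-copy argument of Hoeffding (1952). Put $\delta=\sigma^{-1/18}$ and $\eta=\delta^2\sigma$. We may assume that $\delta<1/2$.

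Let $G_i,\tilde G_i$ be independent $N(0,\Gamma/m)$ vectors, and let $F$ be the distribution function of $U^G=\sum_{i\ne j}G_i'G_j$. The variance of $U^G$ is at least $\sigma^2$. By Carbery and Wright (2001, Theorem 8), a nonzero polynomial $V$ of degree at most two in Gaussian variables satisfies $P(|V|\le x\sqrt{E[V^2]})\le C\sqrt x$. Therefore
$$F(t+x)-F(t)\le C\sqrt{x/\sigma}\qquad(t\in\mathbb R,\ x>0). \tag{A.8}$$

Let $\psi:\mathbb R\to[0,1]$ satisfy $|\psi^{(k)}|\le C\eta^{-k}$ for $k\le3$, and put $\bar\psi=E[\psi(U^G)]$. With $\tilde\xi$ an independent copy of $\xi$, we claim that
$$|E[\psi(U)]-\bar\psi|+|E[\psi(U^\xi)]-\bar\psi|+|E[\psi(U^\xi)\psi(U^{\tilde\xi})]-\bar\psi^2|\le\frac{C\sigma^{5/2}}{\eta^3}=C\delta^3. \tag{A.9}$$

For the three terms respectively, replace $Y_i$ by $G_i$, $\xi_iY_i$ by $G_i$, and $(\xi_iY_i,\tilde\xi_iY_i)$ by $(G_i,\tilde G_i)$, one index at a time. Means and covariances agree in each replacement. The statistic is affine in its $i$th argument, with gradient $2S$, where $S$ is the sum of the other arguments. By Taylor's theorem, each replacement costs at most $C\eta^{-3}$ times a bounded number of terms of the form $E|Y_i'S|^3$ or $E|G_i'S|^3$.

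The summands of $S$ are independent and centered, have covariance $\Gamma/m$, and are either Gaussian or bounded by one. For $|y|\le1$, it follows that
$$E[(y'S)^2]\le y'\Gamma y,\qquad E[(y'S)^4]\le3(y'\Gamma y)^2+y'\Gamma y\le4\sigma\,y'\Gamma y.$$
Thus $E[(Y_i'S)^2]\le\sigma^2/m$ and $E[(Y_i'S)^4]\le4\sigma^3/m$. Conditioning on $S$ shows that the same bounds hold for $G_i$, with a factor of three in the second. By Cauchy–Schwarz, both third moments are at most $C\sigma^{5/2}/m$. Summing over $i$ proves (A.9).

By (A.9), $E[(E_\xi[\psi(U^\xi)]-\bar\psi)^2]\le C\delta^3$. Hence
$$P\big(|E_\xi[\psi(U^\xi)]-\bar\psi|\ge\delta\big)\le C\delta. \tag{A.10}$$

Choose $t$ with $1-F(t)=\alpha+\delta$, and choose $\psi$ between $1\{x\ge t\}$ and $1\{x>t-\eta\}$. By (A.10), $\hat c\ge t-\eta$ except with probability $C\delta$. A second cutoff function, (A.9) and (A.8) give
$$P(U>t-\eta)\le1-F(t-2\eta)+C\delta^3\le\alpha+C\delta.$$
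This proves the upper bound.

The lower bound is trivial if $\delta\ge\alpha$. Otherwise, choose $t$ with $1-F(t)=\alpha-\delta$, and choose $\psi$ between $1\{x\ge t+\eta\}$ and $1\{x>t\}$. Then $\hat c\le t+\eta$ except with probability $C\delta$, and
$$P(U>t+\eta+A)\ge1-F(t+2\eta+A)-C\delta^3\ge\alpha-C\delta-C\sqrt{A/\sigma}.\qquad∎$$

**Lemma A.2.** Let $D_1,\dots,D_{k+2}$, $k\ge1$, be i.i.d. with $|D_i|\le1$ and $E[D_iD_i']=\Omega$. Put $M=(I+\sum_{i\le k}D_iD_i')^{-1}$. For every $n\ge k+2$,
$$E\big[(D_{k+1}'MD_{k+2})^2\big]\le\frac{16}{k^2}\operatorname{tr}\big[n\Omega(I+n\Omega)^{-1}\big].$$

*Proof.* Let $B$ have columns $D_{k+1}$ and $D_{k+2}$. Put $G=B'MB$ and $L=\sum_{i\le k+2}D_iD_i'$. The Woodbury identity gives $B'(I+L)^{-1}B=I-(I+G)^{-1}$, whose off-diagonal entry is $G_{12}/\det(I+G)$. Since $G_{11},G_{22}\le1$, this determinant is at most four. By exchangeability,
$$\begin{aligned}E[G_{12}^2]&\le\frac{16}{(k+2)(k+1)}E\Big[\sum_{i\ne j}\big(D_i'(I+L)^{-1}D_j\big)^2\Big]\\&\le\frac{16}{k^2}E\operatorname{tr}\big[(L(I+L)^{-1})^2\big]\le\frac{16}{k^2}E\operatorname{tr}\big[L(I+L)^{-1}\big].\end{aligned}$$
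The last trace is concave and increasing in $L$, and $E[L]\preceq n\Omega$. Jensen's inequality finishes the proof. ∎

**Lemma A.3.** Let $R$ be a transition matrix with $\|\mu R^k-\mu\|\ge\varepsilon>0$. Let $X\sim\mu$ and $Y\mid X\sim R(X,\cdot)$. There is a function $f$ with $0\le f\le k$ such that $g=f(X)-f(Y)$ satisfies
$$E[g]\ge\frac\varepsilon2,\qquad E[g^2]\le\frac{4k}\varepsilon E[g].$$

*Proof.* Choose $A$ with $\mu(A)-\mu R^k(A)\ge\varepsilon$, and let $u_j=R^j1_A$. The sum $\sum_{j<k}u_j$ is the usual truncated solution of Poisson's equation. We modify it by a concave transformation, so that a large variance also produces a large mean. Put
$$\psi(z)=z-\varepsilon z^2/2,\qquad f=\sum_{j=0}^{k-1}\psi(u_j).$$
The function $\psi$ maps $[0,1]$ into itself and is 1-Lipschitz there. Rearranging the sum gives
$$g=\big[\psi(u_0(X))-\psi(u_k(X))\big]+\sum_{j=0}^{k-1}\big[\psi(u_{j+1}(X))-\psi(u_j(Y))\big].$$
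The first bracket has absolute value at most one and mean at least $\varepsilon-\varepsilon/2$.

Let $v_j=E[(u_j(Y)-u_{j+1}(X))^2]$. Because $E[u_j(Y)\mid X]=u_{j+1}(X)$, the $j$th bracket in the sum has mean exactly $\varepsilon v_j/2$. Its second moment is at most $v_j$. Summing the means and applying Cauchy–Schwarz to the $k+1$ brackets, we obtain
$$E[g]\ge\frac\varepsilon2\Big(1+\sum_jv_j\Big),\qquad E[g^2]\le(k+1)\Big(1+\sum_jv_j\Big).$$
Both claims follow. ∎
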